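# Ladder: The Privacy Cost of Waste-Free Quotas in Deterministic Budget Managers

Claude

*Autonomous unpublished manuscript*

## Abstract

Big Bird, the budget manager adopted by the W3C Attribution draft, charges each report to several filters atomically, so that refused reports waste no budget. We study what this property costs when several privacy units, such as the impression sites on a device, share the filters. A unit's worst-case privacy loss is then governed by the manager's *inflation*: the $\ell_1$ Lipschitz constant of the map from demands to grants.

We consider deterministic online managers. Each request touches at most $r\ge2$ filters. Each filter has capacity $H$ and receives total demand at most $\Delta$. A request may be cut only if one of its filters has granted at least 1. For *transactional* managers, which consult only the records of the filters a request touches, we find the optimal inflation, including its constant. If $\Delta=\lfloor H^\alpha\rfloor$ with $k<\alpha<k+1$ for an integer $k\ge1$, then as $H\to\infty$ it tends to
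$$1+r+r(r-1)+\dots+r(r-1)^{k-1}.$$
For unrestricted deterministic managers, in the same limit and with $r\ge k$, the optimum is $\Theta_k(r^k)$. A new manager, Ladder, attains both bounds. The lower bounds use workloads with very many domains, and they do not bound the privacy loss of randomized managers.

## 1 Introduction

The W3C Attribution API measures advertising under differential privacy (DP), with budgets kept in the browser. Tholoniat et al. [1] designed its budget manager, Big Bird. It surrounds a global per-epoch budget with per-querier budgets and with quotas for impression and conversion sites. A report is charged to all the relevant filters or to none, so traffic that one filter refuses cannot drain another.

Big Bird protects one privacy unit, the device-epoch. Its authors note that the impression-site quota carries no privacy guarantee, although it is computed from a site-level sensitivity [1, App. B.4]. They also show that a natural cap spanning several epochs breaks the device-epoch guarantee [1, App. C]. In both cases several privacy units share a filter, and removing one unit changes what the others are granted.

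Could a better manager support such guarantees at a constant factor in $\epsilon$, while still avoiding waste? We allow it a great deal. It may grant fractions of requests, remember refused requests, and refuse once a filter is only $1/H$ full. Write
$$M_r(k)=1+r\sum_{j=0}^{k-1}(r-1)^j .$$
This is the Moore bound from graph theory. It gives $3,5,7,\dots$ for $r=2$ and $4,10,22,\dots$ for $r=3$.

*Contribution 1:* We prove that avoiding waste forces privacy loss to grow with the demand that an adversary can offer. Once $\Delta^{1/k}$ is much larger than $rkH$, every deterministic transactional manager has inflation nearly $M_r(k)$ or more (Thm. 3.1). For $r\ge k$, every deterministic manager, whatever its state, has inflation nearly $\lfloor r/k\rfloor^k$ or more (Thm. 3.2). Both results give lower bounds on pure-DP loss (Cor. 3.3).

*Contribution 2:* We present Ladder, a transactional manager with $k+1$ counters per filter. Its inflation is at most $(1+9k/H)^kM_r(k)$ when $H\ge12k$ and $\Delta\le(H/3k)^{k+1}$ (Thm. 4.1). For reports that add up across impression sites, it turns the impression-site quota into a site-level DP guarantee that is independent of the number of domains (Thm. 4.2).

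Together, the bounds show that for fixed $r\ge3$, a deterministic transactional manager must give up a factor
$$\exp\Big((1+o(1))\sqrt{\ln(r-1)\,\ln\Delta}\Big)$$
in either privacy or guaranteed utilization, and that this factor suffices.

The closest earlier analysis, by Jain, Smith and Wagaman [3], treats two particular online rules for $r=2$. One is stable but wasteful, and the other is waste-free but unstable (§4.1). To our knowledge, the trade-off over all rules had not been determined.

## 2 Background

### 2.1 Privacy Units and Shared Filters

We use the on-device accounting of Cookie Monster and Big Bird [2, 1], with conversions treated as public. We assume that a report is a sum of *requests*, each owned by one privacy unit. A report that names a single impression site and a single epoch is one request.

Request $t$ has a *demand* $a_t\ge0$ and a payload $y_t$ with $\|y_t\|_1\le1$. Both depend only on its owner's data and on public information, including earlier query results. The owner's own filter acts first and limits the owner's total demand to $\epsilon_0$. For an impression site, $\epsilon_0$ is its quota. Removing a unit sets its demands to zero.

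The request then goes to the *shared* filters, such as its querier's budget and its conversion site's quota. The manager grants an amount $x_t\in[0,a_t]$. The vector $x_ty_t$ enters one aggregate, which receives Laplace noise of scale 1 in each coordinate.

### 2.2 Atomic Deductions

Atomic deductions can turn a small change into a large one. Arrange filters $v_1,\dots,v_{2n+1}$ on a path, alternating between conversion sites and intermediary queriers, each with room for one report. Let request $t$ touch $v_t$ and $v_{t+1}$, and give each request its own impression site.

Big Bird grants the odd requests. If the first impression site is removed, it grants the even ones. Thus $2n$ grants change, and only the global budget limits $n$. Alternating paths of this kind are well known in matching [3, 6]. Doubling the capacities defeats this example, so it says little about managers that have slack.

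## 3 Contribution 1: Limits of Waste-Free Budgeting

### 3.1 Shared-Filter Model

A *schedule* is a sequence $V_1,\dots,V_T$ of nonempty sets of at most $r$ filters. A *manager* deterministically maps demands $a$ to grants $x$, with $0\le x_t\le a_t$. The grant $x_t$ depends only on the schedule and on $a_1,\dots,a_t$. Our lower bounds let the manager see the whole schedule in advance, while Ladder does not look ahead.

The *load* of filter $v$ is $\ell_v(t)=\sum_{s\le t:\,v\in V_s}x_s$. A workload is *$\Delta$-bounded* if every filter receives total demand at most $\Delta$. Throughout, $r\ge2$ and $\Delta\ge1$ are integers, and $H\ge1$.

A manager is *valid* if two conditions hold on all $\Delta$-bounded workloads:

- **Cap.** Every load is at most $H$.
- **No waste.** If $x_t<a_t$, then $\ell_v(t)\ge1$ for some $v\in V_t$.

Thus $1/H$ is the utilization that the manager guarantees before it refuses anything. Atomic deduction with partial grants is the case $H=1$.

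The manager's *inflation* is the least $S$ such that
$$\|x(a)-x(a')\|_1\le S\,\|a-a'\|_1$$
for all schedules and all $\Delta$-bounded $a,a'$. Rescaling demands and capacities together leaves $S$ unchanged, so the threshold 1 is only a choice of unit.

The *causal past* of request $t$ is the smallest set that contains $t$ and, with each member, all earlier positive-demand requests that share a filter with that member. A manager is *transactional* if $x_t$ depends only on the schedule, on $t$, and on this causal past with its demands.

This class includes every manager that keeps one record per filter, ignores zero-demand requests, and lets request $t$ read and write only the records of $V_t$. Records may be arbitrarily large, and refused requests may change them.

### 3.2 Transactional Managers

> **Theorem 3.1 (Transactional managers pay the Moore bound; proof in §A.2).** For every integer $k\ge1$, every valid transactional manager has inflation
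> $$S\ge\Big(1-rkH\,(2/\Delta)^{1/k}\Big)\,M_r(k).$$

Suppose a filter first sees only requests that other filters are forced to refuse. From some time $m$ onward, it sees requests that nothing else obstructs. No-waste forces it to serve the first of these, and the cap forces it to refuse most of the rest.

Now sweep $m$ past a fixed request. That request moves from refused to served, however gradually the manager makes the transition. On average, then, shifting $m$ by one request changes a full unit of later grants.

Each affected request touches $r-1$ further filters. We arrange that the change looks to them exactly like a shift of their own starting times, so the argument repeats. Each repetition uses a factor of roughly $H$ of the available demand.

### 3.3 Arbitrary Managers

A manager with global state can see what happened to a filter's earlier partners after they met. This can expose the perturbed request in the preceding construction. We hide it by giving each stage its own filter families and its own time scale.

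> **Theorem 3.2 (A lower bound for every deterministic manager; proof in §A.3).** For every integer $1\le k\le r$, every valid manager has inflation
> $$S\ge\Big(1-\frac{rH}{\lfloor\Delta^{1/k}\rfloor}\Big)\sum_{j=0}^{k}\lfloor r/k\rfloor^{\,j}.$$

### 3.4 Privacy Loss and Takeaways

> **Corollary 3.3 (Inflation is privacy loss; proof in §A.4).** Let $S_0$ be the bound of Thm. 3.2, or that of Thm. 3.1 if the manager is transactional. For every integer $\epsilon_0\ge1$, a valid manager has worst-case pure-DP loss at least $S_0\epsilon_0$ in the model of §2.1. This holds for $\Delta$-bounded workloads and non-adaptive queries, even if the schedule reveals each request's owner.

The hard workloads have a simple form. They are acyclic, all positive demands are equal, and each request takes one filter from each of at most $r$ families, as with queriers and conversion sites. Unlike the failures in [1, §3], they involve no adaptivity.

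The online requirement matters. Offline, for unit demands, random greedy selection gives a maximal feasible set with $H=1$, and deleting a request changes only $O(1)$ decisions in expectation [7].

## 4 Contribution 2: Matching the Bounds with Ladder

### 4.1 Candidate Approaches

**Charge only what is granted.** This is atomic deduction. For $r=2$ it is the graph projection of Day, Li and Lyu [5]. It wastes nothing, but its inflation grows with the number of overloaded filters [3].

**Charge everything that is requested.** For $r=2$ this is the projection of Blocki et al. [4], under which one request changes at most three decisions [3]. It violates no-waste, because refused traffic can exhaust a filter that has granted nothing.

### 4.2 Ladder Design

**Key insight: each counter consults only coarser counters.** A filter keeps counters with geometrically decreasing thresholds. Counter $j$ records the demand that the request's *other* filters let through at coarser levels. A perturbation must therefore advance a level whenever it crosses to a new filter.

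Two further choices give the sharp constant. Leaving out the filter's own gates makes the branching factor $r-1$. Closing gates smoothly makes perturbations that skip a level negligible.

Fix $k\ge1$ and let $R=H/(3k)$. For $0\le j\le k$ set
$$D_j=R^{k+1-j},\qquad w_j=R^{j-k},\qquad \lambda_j=w_j-w_{j-1},\quad\text{where } w_{-1}=0.$$
For $R\ge1$, the $\lambda_j$ are nonnegative and sum to 1. Let $\varphi(z)$ equal 1 for $z\le1$, equal 0 for $z\ge2$, and equal $1-3(z-1)^2+2(z-1)^3$ in between.

> **Alg. 1: Ladder.** Each filter $v$ stores counters $n_v^0,\dots,n_v^k$, initially zero. Define its gates by
> $$g_v^j=\varphi(n_v^j/D_j),\qquad G_v^j=\prod_{i=0}^jg_v^i,\qquad G_v^{-1}=1.$$
> Process request $t$ over the time interval $\tau\in(t-1,t]$.
>
> 1. For $v\in V_t$ and $0\le j\le k$, increase the counters at rate
> $$\dot n_v^j=a_t\prod_{u\in V_t\setminus\{v\}}G_u^{j-1}.$$
> 2. Grant
> $$x_t=a_t\int_{t-1}^t\sum_{j=0}^k\lambda_j\prod_{v\in V_t}G_v^j\,d\tau .$$

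The equations are triangular in $j$, so they are solved by successive integration. Ladder is transactional.

### 4.3 Budget Guarantee

> **Theorem 4.1 (Validity and inflation; proof in §B.1).** Let $H\ge12k$ and $\Delta\le(H/3k)^{k+1}$, and put $\gamma=1+9k/H$.
>
> (i) Ladder is valid and has inflation at most $\gamma^kM_r(k)$.
>
> (ii) On arbitrary workloads, it still obeys the cap and is $\gamma^{k+1}M_r(k+1)$-Lipschitz in $\ell_1$.
>
> (iii) It grants a request in full if each of its filters has received total demand at most $H/(3k)$, counting that request.

By (ii), an attacker who exceeds $\Delta$ can cause waste, but cannot overrun a budget.

### 4.4 Privacy Guarantee

> **Theorem 4.2 (DP for units that share filters; proof in §B.2).** In the model of §2.1, with the parameters of Thm. 4.1, Ladder gives each unit $\gamma^{k+1}M_r(k+1)\,\epsilon_0$-DP against all queriers jointly. Data and queries may depend on earlier results. If workloads are always $\Delta$-bounded, the guarantee improves to $\gamma^kM_r(k)\,\epsilon_0$.

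With impression sites as the units, this is a site-level guarantee. With epochs as the units, it permits additional budgets that span epochs.

### 4.5 Optimality

Let $S_{\rm tr}$ and $S_{\rm all}$ be the infima of the inflation over valid transactional managers and over all valid managers, respectively.

> **Corollary 4.3 (Optimal inflation; proof in §B.3).** Fix $r\ge2$.
>
> (i) Fix a non-integer $\alpha>1$, and let $k=\lfloor\alpha\rfloor$ and $\Delta=\lfloor H^\alpha\rfloor$. As $H\to\infty$, $S_{\rm tr}\to M_r(k)$. If $r\ge k$, then also
> $$(r/2k)^k\le\liminf S_{\rm all}\le\limsup S_{\rm all}\le r^k+1.$$
>
> (ii) Let $\Delta\to\infty$, and suppose that $\kappa=\ln\Delta/\ln H$ and $\ln H/\ln\ln\Delta$ both tend to infinity. Then $S_{\rm tr}=(2+o(1))\kappa$ for $r=2$, and $S_{\rm tr}=(r-1)^{(1+o(1))\kappa}$ for $r\ge3$.
>
> (iii) For $r\ge3$, as $\Delta\to\infty$,
> $$\inf_{H\ge1}\max(H,S_{\rm tr})=\exp\Big((1+o(1))\sqrt{\ln(r-1)\,\ln\Delta}\Big).$$

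**Limitations.** The hard workloads can be exponential or larger in $\Delta$, and they assume that no device-wide budget cuts them short. They constrain guarantees that are independent of the number of domains and of the global budget. They are not practical attacks at Big Bird's default parameters.

Ladder makes partial grants, which bias reports as refusals do. Its no-waste property covers the shared filters only, since a unit's own filter is charged first.

We do not determine the optimum for constant $H$. We also leave open whether global state beats the Moore bound when $r$ is fixed and $k$ grows.

## 5 Additional Related Work

**Ad measurement.** Delaney et al. [8] study how attribution rules, adjacency relations and contribution bounds combine to give bounded sensitivity. Their bound is scoped to the privacy unit. We study further bounds that cut across units.

**Stable algorithms.** Yoshida and Zhou [6] study the sensitivity of offline matching. Aden-Ali et al. [9] give randomized node-stable graph projections in which every omitted edge has a high-degree endpoint, an offline counterpart of no-waste. Our use of geometric scales follows the locality bounds of Kuhn, Moscibroda and Wattenhofer [10]. Excluding a filter's own gates from its counters borrows the non-backtracking rule of belief propagation.

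**Noisy counters.** Randomization can stop cascades by making the accounting itself private [11, 12]. Our proofs also bound the inflation of the *expected* grants of a randomized manager that is valid with probability one. This need not bound its DP loss, which is why Cor. 3.3 is restricted to deterministic managers.

## 6 Conclusions

When privacy units share filters, avoiding waste has a privacy cost. For deterministic transactional managers with large $H$, each further factor of about $H$ in offered demand adds one layer to a branching cascade, and the cost is the Moore bound. Ladder meets this bound. For a fixed number $k\le r$ of layers, global state can improve it by at most a factor that depends on $k$ alone.

## A Limits of Waste-Free Budgeting (§3 Proofs)

### A.1 Removing Names and Unrelated Traffic

All demands in §A.1–A.3 are 0 or 1. We use only three consequences of validity and inflation $S$ on $\Delta$-bounded workloads:

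- **(L1)** $0\le x_t\le a_t$, and all loads are at most $H$.
- **(L2)** If $a_t=1$, then $x_t+\sum_{v\in V_t}\ell_v(t-1)\ge1$.
- **(L3)** Changing one demand changes the grant vector by at most $S$ in $\ell_1$.

For (L2), either $x_t=1$, or some $v\in V_t$ has $\ell_v(t-1)+x_t\ge1$. All three properties are preserved under averages and limits.

Divide the filters into $r$ families. A *forest* is a finite set of unit requests whose request–filter incidence graph is acyclic. Each request has one filter from each family and a *round* from a fixed finite ordered set. Each filter has at most $\Delta$ requests, in distinct rounds. Isomorphisms preserve rounds and families.

For a request $e$ of round $t$ in a forest $G$, its *view* is its connected component in $G_{\le t}$, the set of requests of rounds at most $t$. Views and causal pasts are rooted at $e$.

**Lemma A.1.** Fix a manager satisfying (L1)–(L3) and a bound $B$ on the number of requests. There are grants $x(G,e)$, for all forests of at most $B$ requests, that satisfy (L1)–(L3) and depend only on the isomorphism type of the view of $e$. If the manager is transactional, they depend only on the type of its causal past. They can be chosen invariant under permutations of the families.

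*Proof.* Let $\mathcal C$ be the finite set of types of nonempty connected forests with at most $B$ requests. For a large $K$, let $Z$ be the disjoint union of $n_C$ copies of each $C\in\mathcal C$, where the $n_C$ are independent and uniform on $\{1,\dots,K\}$.

Take families large enough to hold every possible $G\sqcup Z$. Use a schedule with one block per round, each block listing every choice of one filter per family. Embed $G\sqcup Z$ by a uniformly random family-preserving injection. Give each embedded request demand 1 in its round's block, and set all other demands to zero. Let $x_K(G,e)$ be the expected grant of $e$. Properties (L1) and (L2) follow by averaging. For (L3), use the same $Z$ and the same injection for both forests.

Let $e$ have round $t$ and view $C$, and write $G_{\le t}=C\sqcup Y$. The manager is online and the injection is uniform. Hence $x_K(G,e)$ is the expectation of a $[0,1]$-valued function of the rooted type of
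$$(G\sqcup Z)_{\le t}=C\sqcup(Y\sqcup Z)_{\le t}.$$
Adding $Y$ shifts the counts $n_{C'}$ by at most $B$ in total. The types of $Y\sqcup Z$ and $Z$ are therefore within total variation distance $B/K$, and
$$|x_K(G,e)-x_K(C,e)|\le B/K.$$
There are finitely many types of pairs $(G,e)$, so we can pass to a convergent subsequence as $K\to\infty$. The limit depends only on views.

For a transactional manager, each $x_K(G,e)$ already depends only on the type of the causal past. Finally, average over the $r!$ permutations of the families. ∎

Both constructions below have bounded size, and we take $B$ to exceed it. A bar denotes an average over a uniformly random round.

### A.2 Proof of Theorem 3.1

Let $q=(2/\Delta)^{1/k}$ and $\theta=rkHq$. We may assume $\theta<1$, so $q<1/2$. Use rounds $1,\dots,\Delta$, and put $p_j=q^{j-1}/2$ for $1\le j\le k$. These numbers sum to at most 1.

**Histories.** We define random histories of a filter by induction on time. In each round, the filter independently draws *type* $j$ with probability $p_j$, and type 0 otherwise. The other $r-1$ filters of a request are its *partners*. Partners always have independent, disjoint histories.

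In the *quiet* history $F_t$, each round $s\le t$ is filled as follows.

- Types 0 and 1 carry no request.
- Type $j\ge2$ carries a request in which one uniformly chosen partner has history $W^{j-1}_{0,s-1}$, and the other partners have history $F_{s-1}$.

We call a type-$j$ round filled in this way *$j$-closed*. In particular, a 1-closed round is empty.

For $0\le m\le t$, the history $W^j_{m,t}$ is generated like $F_t$, with one change. Each type-$j$ round $s>m$ instead carries an *open* request, whose partners all have history $F_{s-1}$. Thus $W^j_{t,t}=F_t$.

The construction and the grants are symmetric in the families, so we omit families from the notation.

**Forced grants.** Let $g_j(m,s)$ be the expected grant of a round-$s$ request in which one filter has history $W^j_{m,s-1}$ and the others have history $F_{s-1}$. Write
$$b_j(s)=g_j(0,s),\qquad o(s)=g_j(s-1,s).$$
Here $o(s)$ is the expected grant among $r$ quiet filters, and does not depend on $j$.

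Applying the cap to a filter with history $W^j_{0,\Delta}$ gives $p_j\sum_sb_j(s)\le H$. Hence
$$\bar b_j\le\frac{H}{p_k\Delta}=Hq.$$
The expected load of a quiet filter is at most
$$\sum_{j=2}^kp_j\sum_sb_{j-1}(s)\le\sum_{j=2}^k\frac{p_jH}{p_{j-1}}=(k-1)Hq.$$
By (L2), $o(s)\ge1-r(k-1)Hq$. Therefore
$$\bar o\ge\bar o-\bar b_j\ge1-\theta.\tag{1}$$

**Continuations.** A *$j$-continuation* of a filter after round $t$ fills the remaining rounds with independent types. Type-$j$ rounds carry open requests, and the other rounds are filled as in a quiet history. If $j<k$, every partner of each of these open requests receives an independent $(j+1)$-continuation after that request's round.

Define the continuation's score by
$$\sigma_j=\sum_{e}\Big(x_e-\sum_{u\text{ partner in }e}\sigma_{j+1}(u)\Big),\qquad\sigma_{k+1}=0,$$
where $e$ ranges over the open requests added to the continued filter. The score is a sum of grants of distinct requests, with signs $\pm1$.

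In a forest, what happens to a partner after a shared request never enters the causal past of the other filters' later requests. The expected score thus depends only on $t$ and on the filter's causal history $h$ through round $t$. Denote it by $\Phi_j(h,t)$.

Return to the request that defines $g_j(m,s)$. Let $\psi_j(m,s)$ be the expectation of $\Phi_{j+1}$ for one of its $r-1$ quiet filters just after round $s$, with $\psi_k=0$. Put $f_j=g_j-(r-1)\psi_j$. Continuing $W^j_{m,t}$ produces the causal history $W^j_{m,s-1}$ before round $s$, so
$$\mathbb E\,\Phi_j(W^j_{m,t},t)=p_j\sum_{s>t}f_j(m,s).\tag{2}$$

**Telescoping.** Take a filter that is quiet through round $m-1$. Let $A_j(m)$ be its expected $\Phi_j$ after a $j$-closed round $m$, minus its expected $\Phi_j$ after an open request in round $m$. Set $A_{k+1}=0$.

The laws of $W^j_{m,m}$ and $W^j_{m-1,m}$ differ only when round $m$ has type $j$. Their expected values of $\Phi_j$ therefore differ by $p_jA_j(m)$. By (2),
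$$A_j(m)=\sum_{s>m}\big(f_j(m,s)-f_j(m-1,s)\big).$$
Summing over $m=1,\dots,\Delta$ gives
$$\sum_mA_j(m)=\sum_s\big(f_j(s-1,s)-f_j(0,s)\big).$$

For $j<k$, a quiet filter sees a request with one partner $W^j_{0,s-1}$ as a $(j+1)$-closed round. It sees a request with all partners quiet as open. Hence $\psi_j(0,s)-\psi_j(s-1,s)=A_{j+1}(s)$, which also holds for $j=k$. Thus
$$\bar A_j=\bar o-\bar b_j+(r-1)\bar A_{j+1}.$$
By (1), $\bar A_1\ge(1-\theta)\sum_{j=0}^{k-1}(r-1)^j$.

**The neighboring workloads.** Choose a uniform round $s$ and $r$ independent filters with history $F_{s-1}$, one per family. Give each a 1-continuation after round $s$, and call the resulting forest $G$. Let $G'$ also contain a round-$s$ request $e$ on these $r$ filters. By (L3),
$$S\ge\mathbb E\Big[x(G',e)+\sum_{v\in e}\big(\sigma_1(v;G)-\sigma_1(v;G')\big)\Big]=\bar o+r\bar A_1\ge(1-\theta)M_r(k).\qquad∎$$

### A.3 Proof of Theorem 3.2

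Let $w=\lfloor r/k\rfloor$, $\rho=kw$ and $L=\lfloor\Delta^{1/k}\rfloor$. Apply Lemma A.1 with $\rho$ families. Family $i$ has *level* $\lceil i/w\rceil$. For a family $i$ of level $j$, put $N_i=L^{k+1-j}\le\Delta$.

Rounds are the vectors $z\in\prod_i\{1,\dots,N_i\}$, ordered lexicographically with coordinate 1 most significant. Write $z[i\leftarrow s]$ for $z$ with coordinate $i$ set to $s$.

For a request at round $z$, the other requests of its family-$i$ filter will lie at rounds $z[i\leftarrow s]$. Positions $s<z_i$ form its *$i$-prefix*, and positions $s>z_i$ form its *$i$-suffix*.

**Construction.** A request is generated with a *host* $h\in\{0,\dots,\rho+1\}$. If $1\le h\le\rho$, it is placed on an existing filter of family $h$. It receives a new filter in every family $i\ne h$. Further requests on that new filter are generated independently with host $i$, as follows.

- An *open* request has closed requests throughout each new filter's prefix. For $i>h$, it also has open requests throughout its $i$-suffix.
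- A request *blocked by $i$*, where $i<h$, is the same, except that its $i$-prefix consists of open requests.
- A *closed* request whose host has level $j\ge2$ is blocked by a uniformly random family of level $j-1$. A closed request whose host has level 1 is absent, and generates nothing.

We call a request with host $\rho+1$ *stand-alone*. It has prefixes only.

The recursion terminates. Along an infinite branch, consider the smallest family that is a host infinitely often. Eventually it is always entered from a larger host, so each entry strictly decreases its coordinate. No other step changes that coordinate, which is a contradiction. Branching is finite, so the forests have bounded size.

We will repeatedly use the following consequence of the lexicographic order.

**(★)** If the rounds of $e$ and $f$ agree in coordinates $1,\dots,i$, then the $i$-suffix of $f$ is later than $e$. Removing that suffix, and everything connected to $e$ only through it, leaves the view of $e$ unchanged.

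**Forced grants.** Let $o(z)$ be the expected grant of a stand-alone open request at round $z$. Let $b_i(z)$ be that of a stand-alone request blocked by $i$, and let $\beta_j(z)$ be the average of $b_i(z)$ over the families of level $j$.

Fill all $N_i$ positions of one family-$i$ filter with open requests. By (★), the view of each has the law of the view of a stand-alone request blocked by $i$. The cap gives $\sum_sb_i(z[i\leftarrow s])\le H$, so
$$\bar\beta_j\le H/L^{k+1-j}\le H/L.$$

Next take a stand-alone open request at $z$, and a family $i$ of level $j\ge2$. By (★), the request at position $s$ of its $i$-prefix has expected grant $\beta_{j-1}(z[i\leftarrow s])$. Averaged over $z$, that prefix has expected load at most $N_i\bar\beta_{j-1}\le H/L$. Level-1 prefixes are empty, and at most $r-1$ families have a higher level. By (L2),
$$\bar o\ge\bar o-\bar\beta_j\ge1-rH/L.\tag{3}$$

**Telescoping.** Fix a round $z$, a host $h$, a family $i<h$ and a position $m<z_i$. Let $\omega$ be a law for a request with host $i$ at round $z[i\leftarrow m]$, together with everything that request generates.

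Define $[i,m,\omega]$ to be the law of an open request with a modified $i$-prefix. That prefix is closed before position $m$, has law $\omega$ at position $m$, and is open after it. This operation is linear in $\omega$, so it extends to signed measures.

Let $U_m$ be the law in which the first $m$ positions of the $i$-prefix are closed and the rest are open. Then $[i,m,\mathrm{closed}]=U_m$ and $[i,m,\mathrm{open}]=U_{m-1}$. Consequently,
$$\sum_{1\le m<z_i}[i,m,\mathrm{closed}-\mathrm{open}]=U_{z_i-1}-U_0=\mathrm{open}-(\text{blocked by }i).$$

Let $T_j\omega$ be the sum of $[i,m,\omega]$ over all families $i$ of level $j$ and all $m<z_i$, with $\omega$ taken at the corresponding host and round. Let $\mathrm{blocked}_j$ be the law of a request blocked by a uniformly random family of level $j$. We have shown that
$$T_j(\mathrm{closed}-\mathrm{open})=w\,(\mathrm{open}-\mathrm{blocked}_j).$$
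For a host of level $j+1$, the law $\mathrm{blocked}_j$ is exactly $\mathrm{closed}$. By induction,
$$T_j\cdots T_1(\mathrm{closed}-\mathrm{open})=(-1)^{j-1}w^j\,(\mathrm{open}-\mathrm{blocked}_j).\tag{4}$$

**The neighboring workloads.** Generate an open request $e_0$ with host 0 at a uniformly random round $z^0$. Call the forest $G'$, and let $G$ be $G'$ with only $e_0$ deleted.

A *chain of depth $j$* is a sequence $e_0,\dots,e_j$ in which each $e_l$, for $l\ge1$, lies in the $i_l$-suffix of $e_{l-1}$ for some family $i_l$ of level $l$. Distinct chains end in distinct requests. Let $z$ be the round of $e_j$, and let $m_l=z^0_{i_l}$. Pairs of a root round and a depth-$j$ chain correspond bijectively to tuples $(z,i_1,m_1,\dots,i_j,m_j)$ with $m_l<z_{i_l}$.

We claim that the view of $e_j$ is distributed as that of a stand-alone request with law
$$[i_j,m_j,[\,\cdots[i_1,m_1,\omega]\cdots]],$$
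where $\omega=\mathrm{closed}$ for $G$ and $\omega=\mathrm{open}$ for $G'$.

To see this, set $i_{j+1}=\rho+1$. The $i_l$-prefix of $e_l$ is closed before $m_l$, contains $e_{l-1}$ at $m_l$, and is open afterwards, as the nested law requires. In both descriptions, the other prefixes of $e_l$ are closed, and its suffixes in families above $i_{l+1}$ are open.

The only additional material in $G'$ consists of suffixes of $e_l$ in families below $i_{l+1}$, with their descendants. The rounds of $e_l$ and $e_j$ agree in all coordinates below $i_{l+1}$, so (★) removes this material. In $G$, deleting $e_0$ leaves an absent request at position $m_1$ and disconnects its other filters. This is a closed request at level 1, which proves the claim.

Now sum over chains and apply (4):
$$\mathbb E\sum_{\text{chains of depth }j}(-1)^{j-1}\big(x(G,e_j)-x(G',e_j)\big)=w^j(\bar o-\bar\beta_j).$$
Also $\mathbb E\,x(G',e_0)=\bar o$, by (★). Each request appears at most once in these sums. By (L3) and (3),
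$$S\ge\bar o+\sum_{j=1}^kw^j(\bar o-\bar\beta_j)\ge\Big(1-\frac{rH}{L}\Big)\sum_{j=0}^kw^j.\qquad∎$$

### A.4 Proof of Corollary 3.3

Given a schedule, take $\epsilon_0$ copies of it on disjoint filters. Present the copies of request $t$ consecutively, and assign them all to one unit that owns nothing else. A present unit has demand 1 on each copy. Query every request separately, with scalar payload 1.

For grant vectors $x$ and $x'$, the largest log density ratio between the two Laplace outputs is exactly $\|x-x'\|_1$. Suppose the manager guarantees $\epsilon$-DP on these workloads, and average its grants over the copies. The result is an online rule for the original schedule that satisfies (L1)–(L3) with $S=\epsilon/\epsilon_0$. It is transactional if the manager is. Sections A.1–A.3 use nothing else, so $\epsilon/\epsilon_0\ge S_0$. ∎

## B Matching the Bounds with Ladder (§4 Proofs)

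### B.1 Proof of Theorem 4.1

We have $R\ge4$ and $\Delta\le D_0$. The function $\varphi$ is nonincreasing and continuously differentiable, with
$$\int_0^\infty\varphi=\tfrac32,\qquad\int_0^\infty|\varphi'|=1,\qquad|\varphi'|\le\tfrac32.$$
Counters never decrease, so gates never increase. Write $V$ and $a$ for the filter set and demand that are active at time $\tau$, and put $\Gamma^j=\prod_{v\in V}G_v^j$.

**Cap.** For $v\in V$, we have $a\Gamma^j\le g_v^j\dot n_v^j$, and $\int g_v^j\dot n_v^j\,d\tau\le\frac32D_j$. On every workload, therefore,
$$\ell_v(T)\le\tfrac32\sum_{j=0}^kw_jD_j=\tfrac32(k+1)R\le H.$$

**No waste.** Suppose $x_t<a_t$ on a $\Delta$-bounded workload. Some $v\in V_t$ then has a gate below 1 at time $t$. Let $j$ be the least such level for $v$. Since $n_v^0\le\Delta\le D_0$, we have $j\ge1$.

Throughout $[0,t]$ we have $G_v^{j-1}=1$, so $\dot n_v^j=a\Gamma^{j-1}$ whenever $v\in V$. The grant rate is at least
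$$a\sum_{i<j}\lambda_i\Gamma^i\ge w_{j-1}\,a\,\Gamma^{j-1}.$$
Hence $\ell_v(t)\ge w_{j-1}n_v^j(t)>w_{j-1}D_j=1$.

**Light workloads.** Under the hypothesis of (iii), every counter involved is at most $R\le D_j$. All the gates equal 1, so $x_t=a_t$.

**Inflation.** By induction on $j$, the counters are continuously differentiable in the demand vector, and derivatives may be taken under the integrals. Let $\delta$ denote differentiation in a direction of $\ell_1$ norm 1, so that $\int|\delta a|\,d\tau=1$. Define
$$E_v^j=\int G_v^{j-1}\,|\delta\dot n_v^j|\,d\tau,\qquad P_j=\sum_vE_v^j,$$
$$Q_j=\int a\sum_{v\in V}|\delta G_v^j|\prod_{u\in V\setminus\{v\}}G_u^j\,d\tau,\qquad Q_{-1}=0.$$

Differentiate the counter rule, multiply by $G_v^{j-1}$, and sum over $v\in V$. The derivative of $a$ appears at most $r$ times. The derivative of each $G_u^{j-1}$ appears at most $r-1$ times, each time multiplied by the gates of all the other filters in $V$. Thus
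$$P_j\le r+(r-1)Q_{j-1}.\tag{5}$$

Since $G_v^{i-1}$ never increases, $G_v^{i-1}(\tau)\,|\delta n_v^i(\tau)|\le E_v^i$ at every time $\tau$. The product rule now gives
$$|\delta G_v^j|\le\frac{E_v^j}{D_j}\,\big|\varphi'(n_v^j/D_j)\big|+\frac32\,g_v^j\sum_{i<j}\frac{E_v^i}{D_i}.$$
For $v\in V$, multiply by $a\prod_{u\in V\setminus\{v\}}G_u^j\le\dot n_v^j$. Integrating and summing over $v$ yields
$$Q_j\le P_j+\frac94\sum_{i<j}R^{\,i-j}P_i\le\gamma\max_{i\le j}P_i.\tag{6}$$
The last step uses $9/(4(R-1))\le3/R=\gamma-1$, which holds because $R\ge4$.

Set $M_r(0)=1$. Then $M_r(j+1)-1=r+(r-1)(M_r(j)-1)$. Induction with (5) and (6) gives, on every workload,
$$Q_j\le\gamma^{j+1}\big(M_r(j+1)-1\big).$$

On a $\Delta$-bounded workload, $\varphi'(n_v^0/D_0)=0$. Thus $Q_0=0$, and the terms with $i=0$ drop out of (6). The induction then starts one level later and gives
$$Q_j\le\gamma^j\big(M_r(j)-1\big).$$

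Finally, the grant rule gives $\|\delta x\|_1\le1+\sum_j\lambda_jQ_j$. This is at most $\gamma^{k+1}M_r(k+1)$ in general, and at most $\gamma^kM_r(k)$ on $\Delta$-bounded workloads. Integrate along the segment between two demand vectors. The segment is $\Delta$-bounded whenever its endpoints are, so both Lipschitz bounds follow. ∎

### B.2 Proof of Theorem 4.2

We condition on the transcript, as in [1, Thm. 4.2]. Fix the coins of the data generator and the queriers, and fix a sequence of query results. These determine the schedule, the queries, and the demands and payloads of all other units, identically in both worlds. We may use the same payloads for the removed unit too, since its grants are zero when it is absent.

Grants on other devices agree. On the unit's device, the two demand vectors differ by at most $\epsilon_0$ in $\ell_1$. Ladder does not look ahead, so each transcript density is a product of Laplace densities centered at the corresponding aggregates. The absolute log ratio of the two densities is at most
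$$\sum_t|x_t-x_t'|\,\|y_t\|_1\le\|x-x'\|_1.$$
Apply the two Lipschitz bounds of Thm. 4.1 and average over the coins. ∎

### B.3 Proof of Corollary 4.3

(i) Since $\alpha>k$, the error terms in Thms. 3.1 and 3.2 tend to zero. Since $\alpha<k+1$, Thm. 4.1 eventually applies, and $\gamma\to1$. It remains to note that $\lfloor r/k\rfloor\ge r/2k$ for $r\ge k$, and that $M_r(k)\le r^k+1$ by the recurrence in §B.1.

(ii) Use Thm. 3.1 with $k=k_-$ and Thm. 4.1 with $k=k_+$, where
$$k_-=\left\lfloor\frac{\ln(\Delta/2)}{\ln(H\ln^2\Delta)}\right\rfloor,\qquad k_+=\left\lceil\frac{\ln\Delta}{\ln\big(H/(3\ln\Delta)\big)}\right\rceil.$$
Both equal $(1+o(1))\kappa$, and both are eventually at most $\ln\Delta$. The error term in Thm. 3.1 is then at most $r/\ln\Delta$. The hypotheses of Thm. 4.1 eventually hold, and $\gamma^{k_+}\le e^{9k_+^2/H}\to1$. Now use $M_2(k)=2k+1$, and $M_r(k)=\Theta((r-1)^k)$ for $r\ge3$.

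(iii) Let $H_0=\exp\sqrt{\ln(r-1)\ln\Delta}$. At $H=H_0$, part (ii) gives $S_{\rm tr}=H_0^{1+o(1)}$. Decreasing $H$ cannot decrease $S_{\rm tr}$, and for $H\ge H_0$ the maximum is at least $H_0$. ∎
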